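\documentclass[twocolumn,prl,amsmath,amssymb]{revtex4}
\newcommand{\rd}{\mathrm d}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\eop}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Rational Resonances in the Limiting Spectra of Empirical Auto-Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how the limiting spectrum of an $N\times N$ sample auto-covariance matrix, estimated from $M$ consecutive windows of an i.i.d.\ signal of zero mean and unit variance, depends on the shape parameter $\alpha=N/M$. We prove that the dependence is singular at {\em every rational\/} $\alpha$, and we find the order of each singularity. The spectral average of a smooth test function with polynomially bounded derivatives is infinitely differentiable at irrational $\alpha$, and has $2(p+q)-2$ continuous derivatives near a reduced fraction $p/q$. For the resolvent, the next derivative jumps at every $p/q$, for all but countably many values of the spectral parameter. The $n$-th moment, $n\ge3$, is singular exactly at the fractions with $p+q\le n/2+1$. No expression for the scaling function $\rho^{(0)}_\alpha(\lambda)$ of K\"uhn and Sollich that is jointly smooth in $\alpha$ and $\lambda>0$ can be exact on any interval of $\alpha$. The results extend to stationary Gaussian signals with absolutely summable auto-covariance.
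\end{abstract}

\maketitle

This letter is about the way in which the spectrum of a sample auto-covariance matrix depends on the amount of data used to estimate it. When the number $N$ of lags and the sample size $M$ are both large, only the shape parameter $\alpha=N/M$ remains relevant. One would hardly expect it to matter whether this number is rational. We show that it does.

Nothing of the kind happens for covariance matrices estimated from independent measurements. Their limiting spectrum is the Mar\v{c}enko-Pastur law \cite{MP}. Its moments are polynomials in $\alpha$, and its resolvent at any non-real point is analytic for all $\alpha>0$.

Auto-covariance matrices are closer to the random Toeplitz and Hankel ensembles, whose limiting moments are sums of volumes of polytopes \cite{BDJ,HM}. Bose, Gangopadhyay and Sen \cite{BGS} proved that a universal limiting spectrum exists for every $\alpha$. Basak, Bose and Sen \cite{BBS} treated the usual Toeplitz estimator, and pointed out the lack of an explicit description in either case. K\"uhn and Sollich \cite{KS} found a scaling relation which reduces correlated signals to i.i.d.\ ones, so that the problem comes down to a single family of scaling functions $\rho_\alpha^{(0)}(\lambda)$. For these they derived a closed form, analytic in $\alpha>0$ and $\lambda>0$, which their simulations showed to be accurate but not exact. Later work has dealt with fluctuations \cite{KMS} and with the smallest and largest eigenvalues \cite{OK,On}. We know of no study of the regularity of the limit in $\alpha$. The nearest observation concerns a different ensemble: the formula for the fourth moment of random Toeplitz band matrices changes at relative band width $1/2$ \cite{LW}.

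Let $(x_n)$ be real i.i.d.\ variables of mean zero and variance one. As in \cite{KS}, we set
\be
C_{kk'}=\frac1M\sum_{m=0}^{M-1}x_{m+k}\,x_{m+k'}\ ,\quad 1\le k,k'\le N\ .
\label{defC}
\ee
Reversing the order of summation shows that $MC=XX^{T}$, with $X$ a non-symmetric rectangular Toeplitz matrix. By Theorem 1 of \cite{BGS}, as $N,M\to\infty$ with $N/M\to\alpha\in(0,\infty)$, the eigenvalue distribution of $C$ converges to a non-random law $\rho_\alpha$ which does not depend on the distribution of the $x_n$. This is the scaling function of \cite{KS}, regarded as a measure. We write
\be
\mu_n(\alpha)=\int\lambda^n\,\rho_\alpha(\rd\lambda)\ ,\quad
L_f(\alpha)=\int f\,\rd\rho_\alpha\ .
\ee
A {\em test function\/} is a $C^\infty$ function $f:[0,\infty)\to\mathbb C$ which, like each of its derivatives, grows at most polynomially. Throughout, $r=p/q$ is a positive fraction in lowest terms, and its {\em order\/} is
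\be
\nu=\nu(r)=2(p+q)-1\ .
\ee

We prove two theorems. The first locates all singularities of all moments. The moments $\mu_1=1$ and $\mu_2=1+\alpha$ have none.

\begin{theorem}
For $n\ge3$, the function $\alpha\mu_n(\alpha)$ is piecewise polynomial of degree at most $n+1$. Its break points are exactly the fractions $p/q$ with $p+q\le n/2+1$. At each of them the derivatives of $\mu_n$ of order less than $\nu$ are continuous, and the $\nu$-th derivative has a strictly positive jump.
\end{theorem}

The second shows that the same orders govern the spectrum itself.

\begin{theorem}
{\rm(a)} For every test function $f$, the function $L_f$ is $C^k$ on each compact interval $I\subset(0,\infty)$ whose interior contains no fraction of order $\le k$. Thus $L_f$ is infinitely differentiable at every irrational point, it is $C^{\nu-1}$ near $r$, and the jump
\be
J_r(f)=L_f^{(\nu)}(r+)-L_f^{(\nu)}(r-)
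\ee
is well defined.

{\rm(b)} For every $r$ and every $\Lambda\ge0$ there is an $f\in C_c^\infty(\Lambda,\infty)$ with $J_r(f)\ne0$.

{\rm(c)} For all $z\in\mathbb C\setminus[0,\infty)$ outside a countable set, $f(\lambda)=(z-\lambda)^{-1}$ has $J_r(f)\ne0$ at every $r$. The same holds for $f(\lambda)=\ln(1+t\lambda)$, for all $t>0$ outside a countable set.
\end{theorem}

Part (c) says that, apart from the exceptional parameter values, the resolvent and the free energy $\lim N^{-1}\langle\ln\det(1+tC)\rangle$ are nowhere analytic in $\alpha$. They have a transition of third order at $\alpha=1$, of fifth order at $1/2$ and $2$, of seventh order at $1/3$ and $3$, and so on. Part (b) shows that $\rho_\alpha$ cannot have a density which is jointly $C^\infty$ on any strip $\alpha_1<\alpha<\alpha_2$, $\lambda>\Lambda$. Hence no refinement of the formula of \cite{KS} can be exact while remaining smooth.

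The proof writes the moments as volumes of polytopes of flows on graphs with two edge capacities, $\alpha$ and $1$. A singularity occurs when $q$ full edges of one kind exactly balance $p$ full edges of the other. The order to which a volume function changes across a single such `wall' is classical \cite{DM,BV}. Here many walls of many graphs meet at the same $\alpha$, so we must show that their leading contributions cannot cancel, and that every fraction does occur. To pass from moments to test functions we use Markov's inequality for polynomials. This follows an idea of Chen, Garza-Vargas, Tropp and van Handel \cite{CGTV}, who apply it in the variable $1/N$.

We begin with the moments, using the volume method of \cite{BDJ,BGS}. By universality we may take the $x_n$ Gaussian. With $k_{n+1}=k_1$, $t_v=k_v+m_v$ and $t'_v=k_{v+1}+m_v$,
\be
\frac1N\langle{\rm Tr}\,C^n\rangle=\frac1{NM^n}\sum_{\{k_v,m_v\}}
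\Big\langle\prod_{v=1}^n x_{t_v}x_{t'_v}\Big\rangle\ .
\label{trace}
\ee
Expand the average by Wick's theorem. The summation variables are determined by $k_1$ and the $2n$ times, and the times obey $\sum t_v=\sum t'_v$. If a pairing joins two unprimed times, this identity is a non-trivial linear relation among the $n$ common values of the pairs. Only $O(M^n)$ terms then remain, and the pairing is negligible. Every other pairing has the form $t'_v=t_{B(v)}$ for a permutation $B$, and imposes
\be
k_{v+1}+m_v=k_{B(v)}+m_{B(v)}\ .
\label{cons}
\ee
Define a second permutation by $R(v+1)=B(v)$. Draw a {\em red\/} edge $v\to R(v)$ carrying the flow $k_v$, and a {\em blue\/} edge $v\to B(v)$ carrying the flow $m_v$. Then (\ref{cons}) says that flow is conserved at each node.

Any pair of permutations $(R,B)$ defines such a graph, with loops and multiple edges allowed. Its edges are partitioned into {\em circuits}, obtained by alternately following blue edges forwards and red edges backwards. The circuits correspond to the cycles of $R^{-1}B$. The $n!$ graphs arising from (\ref{trace}) are those with $R^{-1}B=(1\,2\cdots n)$, and we call them {\em diagrams}. They are connected. Any graph with a single circuit becomes a diagram once a first node is chosen and the others are numbered along $R^{-1}B$.

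Let $G$ be any connected graph given by a pair $(R,B)$. Give red edges the capacity $c_e=\alpha$ and blue edges the capacity $c_e=1$. Let $(\partial\phi)_v$ be the outflow minus the inflow of $\phi$ at $v$. For $y\in\mathbb R^n$ with $\sum y_v=0$, put
\be
P_G(\alpha,y)=\{\phi:\ 0\le\phi_e\le c_e,\ \partial\phi=y\}\ .
\ee
The flows on the $d=n+1$ edges outside a spanning tree are coordinates on $\{\partial\phi=y\}$. A change of tree is a unimodular change of coordinates, so all trees give the same volume $V_G(\alpha,y)$. We write $V_G(\alpha)=V_G(\alpha,0)$.

Every edge lies on a cycle of its own colour, so each constraint defines a proper half-space in these coordinates, with a fixed normal. Hence $V_G$ is continuous in $(\alpha,y)$, and the number of solutions of (\ref{cons}) is $(V_G(\alpha)+o(1))M^{n+1}$. All averaged moments therefore converge. By uniform integrability their limits are the moments of $\rho_\alpha$, so that
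\be
W_n(\alpha):=\alpha\mu_n(\alpha)=\sum_{{\rm diagrams}\ G}V_G(\alpha)\ .
\label{W}
\ee
We also set $W_0(\alpha)=\alpha$. For $n\ge1$ we have the bounds
\be
\frac{n!\,\alpha^n}{(2+2\alpha)^{n-1}}\le W_n(\alpha)\le n!\,\max(1,\alpha)^{n+1}\ .
\label{bounds}
\ee
The upper bound is immediate. For the lower one, $V_G(\alpha,y)$ is even in $y$, by the symmetry $\phi\mapsto c-\phi$, and log-concave, by the Brunn-Minkowski inequality. It is therefore largest at $y=0$. It vanishes unless all $|y_v|\le1+\alpha$, and its integral over $y_1,\dots,y_{n-1}$ is $\alpha^n$.

Next we determine the singularities of a single volume. An edge is {\em empty\/} if $\phi_e=0$, {\em full\/} if $\phi_e=c_e$, and {\em saturated\/} in either case. For a non-empty proper set $S$ of nodes, the {\em cut\/} $\delta S$ consists of the edges between $S$ and its complement $S^c$. In each colour, as many edges enter $S$ as leave it.

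We call $G$ {\em resonant\/} at $r=p/q$ if there are a set $S$ and a flow in $P_G(r,0)$ with the following properties. Both $S$ and $S^c$ induce connected subgraphs. Exactly $q$ red and $p$ blue edges leave $S$. On the cut,
\be
\begin{array}{ll}
\text{red leaving, blue entering:}&\text{full}\ ,\\
\text{red entering, blue leaving:}&\text{empty}\ .
\end{array}
\label{pattern}
\ee
No edge outside the cut is saturated.

\begin{lemma}
The function $V_G(\alpha)$ is piecewise polynomial of degree at most $n+1$, with finitely many break points, all rational. If $V_G^+$ and $V_G^-$ are the polynomials valid just to the right and left of $r$, then
\be
V_G^+-V_G^-=\frac{(q\alpha-p)^\nu}{\nu!}\,\big[w_G+O(\alpha-r)\big]
\label{jump}
\ee
with $w_G\ge0$. If $G$ is resonant at $r$, then $w_G>0$.
\end{lemma}

{\em Proof.} By a {\em wall\/} we mean a cut $\delta S$ together with a choice of `full' or `empty' for each of its edges. The resulting net flow out of $S$ is $i\alpha-j$ with integers $i,j$. Here $|i|$ and $|j|$ are at most the numbers of red and of blue edges leaving $S$, so
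\be
b:=|\delta S|\ge2(|i|+|j|)\ .
\label{cutsize}
\ee
A point of $P_G(\alpha,y)$ can realise this choice only if
\be
\ell:=i\alpha-j-y(S)=0\ ,\qquad y(S)=\sum_{v\in S}y_v\ .
\ee

To separate the walls, take $y=\tau\eta$ with $\tau>0$ small, where $\sum\eta_v=0$ and $\eta_1,\dots,\eta_{n-1}$ are linearly independent over $\mathbb Q$. Walls with $i=0$ then have $\ell\ne0$ for all $\alpha$. For the others we arrange $i>0$, exchanging $S$ and $S^c$ if necessary. Such a wall is met at the single point $\alpha_*=(j+\tau\eta(S))/i$. For small $\tau$, two walls can be met at the same point only if $\eta(S)/i=\eta(S')/i'$, and this forces $S=S'$.

Suppose first that $\alpha$ lies on no wall. At any point of $P_G$ the unsaturated edges then connect all nodes, since otherwise one of their components would have a saturated cut. At a vertex of $P_G$ they contain no undirected cycle, since the flow could be varied both ways along it. So they form a spanning tree $T$, and $P_G$ is simple or empty. Call a spanning tree, with a choice of `full' or `empty' for every other edge, a {\em basis}. A basis determines a flow which is affine in $(\alpha,\tau)$. It is {\em feasible\/} if this flow lies strictly between the bounds on $T$. The vertices of $P_G$ correspond to the feasible bases.

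Fix a linear function $\xi$ of the flow which is non-zero on every undirected cycle. At a vertex $\phi_*$, let $s_e$ be the distance of $\phi_e$ from the bound chosen for $e\notin T$. The $s_e$ are volume-preserving coordinates, and $\xi(\phi)=\xi(\phi_*)-\sum_{e\notin T}\gamma_es_e$ with all $\gamma_e\ne0$. In this situation Lawrence's formula for a simple $d$-dimensional polytope \cite{La} reads
\be
\Vol=\sum_{{\rm vertices}\ \phi_*}\frac{\xi(\phi_*)^d}{d!\,\prod_e\gamma_e}\ .
\label{lawrence}
\ee
Feasibility changes only at walls, so between walls $V_G(\alpha,\tau\eta)$ is a polynomial in $\alpha$ of degree at most $d$. Letting $\tau\to0$ proves the first assertion.

Now cross a wall at $\alpha_*$. Let $Q$ be the face of $P_G(\alpha_*,\tau\eta)$ on which $\delta S$ takes the prescribed values. No other cut can be saturated at $\alpha_*$. Hence at each vertex of $Q$ the unsaturated edges form a forest $F$ of two trees, spanning $S$ and $S^c$. Thus $Q$ is empty, or simple of dimension $d-b+1$. A point is given volume one.

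A basis whose feasibility changes at $\alpha_*$ has a tree edge $e_0$ which reaches a bound there. Its flow at $\alpha_*$ is therefore a vertex of such a face $Q$, and $T=F\cup\{e_0\}$ with $e_0\in\delta S$. Conversely, each vertex of $Q$ gives $b$ such bases, one for each $e_0$. If several walls on the same cut are met at $\alpha_*$, their faces are disjoint and their contributions add.

Fix a vertex of $Q$, and define $s_e$ as before for all $e\notin F$. Conservation on $S$ reads
\be
\sum_{e\in\delta S}\sigma_es_e=\ell\ ,
\label{slack}
\ee
where $\sigma_e=1$ if $e$ is full and leaving, or empty and entering, and $\sigma_e=-1$ otherwise. Use the conservation laws to eliminate the edges of $F$ from $\xi$. This gives
\be
\xi(\phi)=a-\sum_{e\notin F\cup\delta S}\gamma_es_e+\sum_{e\in\delta S}\beta_e\sigma_es_e\ .
\ee
Here $a$ is affine in $(\alpha,\tau)$, and at $\ell=0$ it is the value of $\xi$ at our vertex. The constants $\gamma_e$ are those that enter (\ref{lawrence}) for $Q$. We denote their product by $\gamma$.

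By (\ref{slack}), the basis with tree $F\cup\{e_0\}$ is feasible on the side $\sigma_{e_0}\ell>0$. Its value of $\xi$ is $a+\beta_{e_0}\ell$, and its coefficients for the other cut edges are $\sigma_e(\beta_{e_0}-\beta_e)$. As $\ell$ increases through zero, these $b$ bases therefore change the polynomial (\ref{lawrence}) by
\be
\frac{\prod_{e\in\delta S}\sigma_e}{d!\,\gamma}\sum_{e_0\in\delta S}
\frac{(a+\beta_{e_0}\ell)^d}{\prod_{e\in\delta S\setminus e_0}(\beta_{e_0}-\beta_e)}\ .
\ee
The sum is a divided difference of order $b-1$ in $\beta$. On expanding the numerator, all powers of $\ell$ below $b-1$ cancel, and the first surviving term is $\binom d{b-1}a^{d-b+1}\ell^{b-1}$. We add over the vertices of $Q$ and apply (\ref{lawrence}) to $Q$. The wall contributes
\be
\Big(\prod_{e\in\delta S}\sigma_e\Big)\frac{\ell^{\,b-1}}{(b-1)!}\,H(\alpha,\tau)\ ,
\label{onewall}
\ee
where $H$ is a polynomial with $H(\alpha_*,\tau)=\Vol Q$. The vertices of $Q$ are selected by finitely many affine inequalities in $\tau$, so the same polynomial $H$ serves for all small $\tau$.

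Letting $\tau\to0$, we find that $V_G^+-V_G^-$ is the sum of (\ref{onewall}) at $\tau=0$ over all walls with $j/i=r$. For these, $(i,j)$ is a positive integer multiple of $(q,p)$, so (\ref{cutsize}) gives $b-1\ge\nu$. Equality requires that $(i,j)=(q,p)$, that exactly $q$ red and $p$ blue edges leave $S$, and that the cut has the pattern (\ref{pattern}). In that case $\sigma_e=1$ on the red edges and $\sigma_e=-1$ on the $2p$ blue edges, so the sign in (\ref{onewall}) is {\em always positive}. This proves (\ref{jump}), with $w_G$ the sum of $\lim_{\tau\to0}\Vol Q\ge0$ over these walls.

Finally, suppose $G$ is resonant. The flow in the definition satisfies all constraints outside the cut strictly. For small $\tau$, the corresponding $Q$ therefore contains a fixed neighbourhood of this flow in the coordinates outside $F\cup\delta S$. Hence $w_G>0$.\eop

It remains to show that resonant diagrams exist. Fix $r$, let $w_n$ be the sum of $w_G$ over the diagrams with $n$ nodes, and put $n_0=\max(3,\nu-1)$.

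\begin{lemma}
We have $w_n>0$ for all $n\ge n_0$, and $w_n^{1/n}\to\infty$.
\end{lemma}

{\em Proof.} For $r=1$ take $R=(1\,2\,3)$, $B=R^2$ and $S=\{1\}$. Use (\ref{pattern}) on the cut, and the flow $1/2$ on the two edges between nodes $2$ and $3$. This diagram is resonant.

For $r\ne1$ we pour $p$ vessels of capacity $1$ into $q$ vessels of capacity $r$, as in the north-west corner rule for transportation problems. Divide $[0,p]$ into $p$ blue intervals of length $1$, and also into $q$ red intervals of length $r$. Since $p$ and $q$ are coprime, the interior division points are all distinct. They cut $[0,p]$ into $p+q-1$ pieces, which are the nodes of $S$.

Two consecutive pieces, meeting at a point $u$, share an interval of exactly one colour. Join them from left to right by an edge of that colour. A red edge carries the distance from $u$ to the left end of the shared interval, and a blue edge the distance to the right end. None of these edges is saturated. Give each interval, in its own colour, a loose incoming edge at its first piece and a loose outgoing edge at its last piece, with flows as in (\ref{pattern}). At each node the red flow increases by the length of the piece and the blue flow decreases by the same amount, so flow is conserved.

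Let $S^c$ be a second copy with the same flows and all edges reversed. Join the loose outgoing edges of each copy to the loose incoming edges of the other, respecting colours. Every such gluing gives a resonant graph with $2(p+q-1)=n_0$ nodes. We need one with a single circuit.

Choose a gluing with the fewest circuits. The cut edges fall into four classes, according to colour and direction. If two edges of one class lay on different circuits, exchanging their heads would merge those circuits. So each class lies on a single circuit.

Both incoming edges of the leftmost piece of $S$ belong to the cut, and they are consecutive on a circuit. This circuit thus contains all blue and all red edges entering $S$. Since red edges are followed backwards, these take it into $S$ $p$ times and out of $S$ $q$ times. The red leaving class would add $q$ entries, and the blue leaving class $p$ exits. Entries and exits must balance and $p\ne q$, so the circuit contains both of these classes too. Any other circuit would stay inside $S$ or $S^c$. That is impossible, because both are paths and a circuit repeats no edge. Hence $w_{n_0}>0$.

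For larger $n$, take diagrams $G$ and $G'$ with $n_0$ and $n'$ nodes. Insert one new node simultaneously into the blue edge leaving node $1$ of $G$ and into the red edge leaving node $1$ of $G'$. For $n'=0$, give the new node a red loop instead and put $V_{G'}=\alpha$. The result has a single circuit. If it is numbered from node $1$ of $G$, the nodes of $G'$ become $2,\dots,n'+1$ and the new node becomes $n'+2$. So different pairs $(G,G')$ give different diagrams.

Conservation on the nodes of $G$ forces equal flows on the two halves of the subdivided blue edge, and likewise for the red one. The new volume is therefore $V_GV_{G'}$, whose coefficient in (\ref{jump}) is at least $w_GV_{G'}(r)$. All other diagrams contribute non-negatively, so
\be
w_{n_0+n'+1}\ge w_{n_0}W_{n'}(r)\ .
\ee
Both claims now follow from (\ref{bounds}).\eop

We can now prove Theorem 1. By (\ref{W}) and Lemma 1, the difference $W_n^+-W_n^-$ at $r$ has degree at most $n+1$ and is divisible by $(q\alpha-p)^\nu$. It therefore vanishes if $n<\nu-1$, that is, if $p+q>n/2+1$. Otherwise $n\ge n_0$. Then $\mu_n=W_n/\alpha$ is $C^{\nu-1}$ near $r$, and Lemma 2 gives
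\be
J_r(\lambda^n)=q^\nu w_n/r>0\ .
\label{Jn}
\ee
This completes the proof. Since $\mu_0$, $\mu_1$ and $\mu_2$ are polynomials, we also have $J_r(\lambda^n)=0$ for all $n<n_0$.

We turn to Theorem 2. Fix $k$ and $I$ as in part (a), and an integer $A$ with $I\subset[0,A]$. By Theorem 1, every $W_n$ is $C^k$ on $I$. The fractions with denominator at most $n$ divide $[0,A]$ into intervals of length at least $n^{-2}$. On each of these, any linear combination $Y$ of $W_0,\dots,W_n$ is a polynomial of degree at most $n+1$. Markov's inequality \cite{DL} states that a polynomial of degree $D$ on an interval of length $h$ satisfies $\sup|Y'|\le2D^2h^{-1}\sup|Y|$. Iterating it gives, for $n\ge1$,
\be
\|Y\|_{C^k(I)}\le(8n^4)^k\sup_{(0,A]}|Y|\ ,
\label{markov}
\ee
where the norm is the largest supremum of a derivative of order $\le k$.

Fix an integer $\kappa\ge0$. Below, $K$ denotes constants depending only on $k$, $A$ and $\kappa$. For real $s$, consider
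\begin{align}
\Psi_s(\alpha)&=\alpha\int(1+\lambda)^\kappa\cos(s\sqrt\lambda)\,\rho_\alpha(\rd\lambda)\nonumber\\
&=\sum_{j\ge0}\frac{(-s^2)^j}{(2j)!}\sum_{i=0}^\kappa\binom\kappa iW_{i+j}(\alpha)\ .
\label{Psi}
\end{align}
The first line shows that $|\Psi_s|\le K$ on $(0,A]$, uniformly in $s$. By (\ref{bounds}), the $j$-th term of the series is at most $K(2As^2)^j/j!$ there. This is at most $K2^{-j}$ once $j\ge j_0=\lceil11As^2\rceil+1$.

Split the series at $j_0$. Applying (\ref{markov}) term by term shows that the tail converges in $C^k(I)$, with norm at most $K$. The sum of the terms with $j<j_0$ is bounded by $K$ on $(0,A]$, because it equals $\Psi_s$ minus the tail. We apply (\ref{markov}) to this sum {\em as a whole}, which preserves the cancellations between its terms. We obtain $\Psi_s\in C^k(I)$ and
\be
\|\Psi_s\|_{C^k(I)}\le K(1+|s|)^{8k}\ .
\label{Psibound}
\ee

For a test function $f$, put $g(u)=f(u^2)(1+u^2)^{-\kappa}$ and
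\be
\|f\|_{k,\kappa}=\sum_{j=0}^{8k+2}\int_{\mathbb R}|g^{(j)}(u)|\,\rd u\ .
\ee
This norm is finite for large enough $\kappa$. Since $g$ is even, Fourier inversion gives $g(u)=\int\hat g(s)\cos(su)\,\rd s$, with $|\hat g(s)|\le K\|f\|_{k,\kappa}(1+|s|)^{-8k-2}$. Hence $\alpha L_f=\int\hat g(s)\Psi_s\,\rd s$. By (\ref{Psibound}) we may differentiate $k$ times under the integral, and
\be
\|\alpha L_f\|_{C^k(I)}\le K\|f\|_{k,\kappa}\ .
\label{cont}
\ee
This proves part (a). Applied on either side of $r$, it also shows that $J_r$ is continuous in each of the norms $\|\cdot\|_{\nu,\kappa}$.

For part (b), suppose that $J_r$ vanishes on $C_c^\infty(\Lambda,\infty)$. Let $\chi$ be smooth, equal to $1$ on $[0,\Lambda+1]$ and to $0$ beyond $\Lambda+2$. The function $(1-\chi)\lambda^n$ is the limit of $(1-\chi(\lambda))\chi(\lambda/j)\lambda^n$ as $j\to\infty$, in the norm $\|\cdot\|_{\nu,\kappa}$ with $\kappa$ large. So it too is annihilated by $J_r$. Continuity in the norm with $\kappa=0$ then gives
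\be
J_r(\lambda^n)=J_r(\chi\lambda^n)=O\big(n^{8\nu+2}(\Lambda+2)^n\big)\ .
\ee
By (\ref{Jn}), this contradicts $w_n^{1/n}\to\infty$.

For part (c), let $\varphi(\lambda)$ be either $(1+\lambda)^{-1}$ or $\ln(1+\lambda)$. Put $f_t(\lambda)=\varphi(t\lambda)$ for $t\in\mathbb C\setminus(-\infty,0]$. With the first choice, $(z-\lambda)^{-1}=z^{-1}f_{-1/z}(\lambda)$. For large $\kappa$ the map $t\mapsto f_t$ is holomorphic in the norm $\|\cdot\|_{\nu,\kappa}$, so $J_r(f_t)$ is holomorphic in $t$.

Subtract from $f_t$ its Taylor polynomial in $\lambda$ of degree $n_0-1$, which $J_r$ annihilates, and divide by $t^{n_0}$. As $t\downarrow0$ the result tends pointwise to $\varphi^{(n_0)}(0)\lambda^{n_0}/n_0!$, together with all its derivatives. Each derivative is $O((1+\lambda)^{n_0})$ uniformly in $0<t\le1$, so the convergence holds in $\|\cdot\|_{\nu,\kappa}$ for large $\kappa$. Thus
\be
\lim_{t\downarrow0}\frac{J_r(f_t)}{t^{n_0}}=\frac{\varphi^{(n_0)}(0)}{n_0!}\,\frac{q^\nu w_{n_0}}r\ne0\ .
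\ee
The zeros of $J_r(f_t)$ are therefore isolated. Their union over all $r$ is countable, which completes the proof of Theorem 2.

There is also a family of observables with no exceptional values. For $f(\lambda)=\cosh(s\sqrt\lambda)$, the series $\alpha L_f=\sum_ns^{2n}W_n/(2n)!$ converges in $C^k(I)$ by (\ref{bounds}) and (\ref{markov}). By (\ref{Jn}), $J_r(f)>0$ for every $s>0$ and every $r$.

The resonances persist when the signal is correlated. Let $(x_n)$ be a centred stationary Gaussian process whose auto-covariance $\bar C$ is absolutely summable, with $\bar C(0)>0$ and Fourier transform $\hat C$. This includes the auto-regressive examples of \cite{KS}. In the Wick expansion of (\ref{trace}), the two times of a pair may now differ by an integer $y_v$, with weight $\bar C(y_v)$. The negligible pairings still have $O(M^n)$ terms, uniformly in $y$. A diagram counts integer flows with $\partial\phi=y$. There are none unless $\sum y_v=0$. In that case their number is $O(M^{n+1})$ uniformly in $y$, and asymptotic to $V_G(\alpha)M^{n+1}$ for fixed $y$. By dominated convergence, $\mu_n(\alpha)$ is multiplied by
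\be
\sum_{y_1+\dots+y_n=0}\ \prod_v\bar C(y_v)=\int_0^\pi\frac{\rd\theta}\pi\,\hat C(\theta)^n\ .
\ee
This is the moment form of the scaling relation of \cite{KS}. The factor is independent of $\alpha$, and lies between $\bar C(0)^n$ and $(\max\hat C)^n$. The new moments therefore determine a law, to which the mean eigenvalue distribution converges. Such factors change only the constants in our proofs, so Theorems 1 and 2 hold for this law as well.

Nor are the resonances peculiar to the definition (\ref{defC}). The usual Toeplitz estimator has entries $M^{-1}\sum x_mx_{m'}$, summed over $1\le m,m'\le M$ with $m'-m=k-k'$. It is positive semi-definite. For i.i.d.\ Gaussian data its trace expansion has $k_v+m_v=k_{v+1}+m'_v$, and the surviving pairings are $m'_v=m_{B(v)}$. This gives (\ref{W}) with the sum over $R=(1\,2\cdots n)$ and arbitrary $B$. Lemma 1 applies unchanged. In the pouring construction, now also for $r=1$, we glue the red edges into a single cycle and obtain $w_{\nu-1}>0$. Inserting nodes with blue loops into a red edge leaves the volume unchanged, so $w_n>0$ for all $n\ge\nu-1$. Theorem 1, now for $n\ge2$, and parts (a) and (c) of Theorem 2 follow as before for the limiting mean spectrum, with $n_0=\nu-1$. For $\alpha\le1$ this is the universal limit found in \cite{BBS}.

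As a check, we evaluate the first singular moments of (\ref{defC}) directly. Diagrams in which $R$ and $B$ have $n+1$ cycles in total give the Mar\v{c}enko-Pastur moments. For $n=3$ there is one further diagram, the one used for $r=1$ in Lemma 2. Its volume $\Delta$ is the integral of the cube of $1_{[0,\alpha]}*1_{[0,1]}$. This is $\alpha^3-\alpha^4/2$ for $\alpha\le1$ and $\alpha-1/2$ for $\alpha\ge1$. With $u_+=\max(u,0)$,
\be
\mu_3=1+3\alpha+2\alpha^2-\frac{\alpha^3}2+\frac{(\alpha+1)(\alpha-1)_+^3}{2\alpha}\ .
\ee
For $n=4$ there are ten further diagrams. Eight arise from the previous one by inserting a loop, and contribute $4(1+\alpha)\Delta$. The other two contribute $U(\alpha,1)+U(1,\alpha)$, where $U(a,b)$ is the integral of $(a-|u|)_+(a-|v|)_+(b-|u|-|v|)_+$ over the plane. For $\alpha\le1$ this gives
\begin{align}
\mu_4={}&1+6\alpha+\frac{32}3\alpha^2+\frac{11}3\alpha^3-\frac{79}{30}\alpha^4\nonumber\\
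&+\frac{(2\alpha-1)_+^5}{30\,\alpha}\ .
\label{mu4}
\end{align}
The singular terms have the positions, orders and signs required by Theorem 1. At $\alpha=1$ we recover $11/2$ and $281/15$, the sixth and eighth moments of the Hankel law. As $\alpha\to0$ the kurtosis tends to $8/3$, that of the Toeplitz law \cite{BDJ}.

The singular terms can be numerically very small. At $\alpha=0.8$ the last term of (\ref{mu4}) is about $2\times10^{-4}$ of the total, so our results do not conflict with the accuracy of the approximation of \cite{KS}. They do constrain any exact solution, which has to distinguish every rational shape parameter. Our theorems concern averages of smooth functions. They show that each resonance reaches arbitrarily large $\lambda$, but do not identify the individual $\lambda$ at which the density is singular. We also do not know whether the exceptional sets in Theorem 2(c) are empty, or whether the constant that governs the largest eigenvalue \cite{On} has the same resonances.

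\end{document}
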